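\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[parfill]{parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mi}{\mathbf{I}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\me}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\iter}{\mathcal{T}_p}

\title{On maintaining approximate Lewis weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apers, Gribling and Sidford convert one-sided approximate $\ell_p$-Lewis weights of an $n\times d$ matrix into two-sided ones, losing a factor $d$ in accuracy. We show that the two notions are a factor $d$ apart in how often they must be updated as rows are inserted, whatever algorithm is used. For every fixed $p>2$ we construct a growing unweighted graph, with $d+1$ vertices and at most $2d$ edges, on which every constant-factor two-sided approximation changes the weight of one edge $\Omega(d)$ times. A one-sided $\eps$-approximation needs only $O(1/\eps)$ changes per edge. With weighted parallel edges, the total numbers of changes are $\Omega(nd)$ and $O(n/\eps)$. We also determine the accuracy of the conversion itself for $\eps\le1/(p^2d)$. It estimates the true weights with relative error $O(p^2d\eps)$, which improves the known bounds, and it is optimal up to a constant among all rules that see only the given weights and their leverage scores.
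\end{abstract}

\section{Introduction}

Let $\ma\in\R^{n\times d}$ have rank $d$ and nonzero rows $a_i^\top$. Let $p>2$ and put $\theta:=1-2/p$. A vector $w\in\R^n_{>0}$ determines a quadratic form and a vector of \emph{leverage scores},
\[
\mh(w):=\sum_i w_i^{\theta}a_ia_i^\top,\qquad \sigma_i(w):=w_i^\theta\,a_i^\top\mh(w)^{-1}a_i .
\]
The \emph{$\ell_p$-Lewis weights} $w_p(\ma)$ are the unique solution of $w=\sigma(w)$ \cite{Lew78,CP15}. They are used to sample rows for $\ell_p$-regression and to build barriers for linear programming.

Algorithms work with one of three relaxations. A \emph{one-sided $\eps$-approximation} satisfies
\begin{equation}\label{eq:one}
\sigma(w)\le(1+\eps)w\quad\text{and}\quad\|w\|_1\le(1+\eps)d .
\end{equation}
For $K\ge1$, we call $w$ \emph{$K$-two-sided} if
\begin{equation}\label{eq:two}
K^{-1}\sigma(w)\le w\le K\sigma(w),
\end{equation}
and a \emph{$K$-factor estimate} if $K^{-1}w_p(\ma)\le w\le Kw_p(\ma)$. One-sided approximations are enough for sampling \cite{WY23}, while the interior point method of \cite{AG23} uses estimates.

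Lee \cite{Lee16} gave a simple algorithm for \eqref{eq:one}. Apers, Gribling and Sidford \cite{AGS24} showed that one fixed point step,
\[
\iter(w)_i:=w_i\big(\sigma_i(w)/w_i\big)^{p/2}=\big(a_i^\top\mh(w)^{-1}a_i\big)^{p/2},
\]
upgrades \eqref{eq:one} to \eqref{eq:two} with $K=1+O((p-2)d\eps)$ for small $\eps$. By \cite[Lemma 14]{FLPS22}, the output is then an estimate with relative error $O(p^3d^{3/2}\eps)$. Gribling, Sidford and Zhang \cite[Theorem 4]{GSZ26} added the bound $O(p^{5/2}\sqrt{d\eps})$. All of these guarantees need $\eps=O(1/d)$ when $p$ is fixed. Yet for a single matrix, estimates take only logarithmically many accurate leverage score computations \cite{FLPS22,GSZ26,Pad26}. One may therefore ask whether the factor $d$ reflects any real difference between \eqref{eq:one} and \eqref{eq:two}.

We show that it does, by letting the matrix grow. In a \emph{growing sequence} $\ma_0,\dots,\ma_T$, the matrix $\ma_0$ has rank $d$ and each step appends one row. We must choose approximate Lewis weights for every $\ma_t$, and we count how often the weight of an existing row is changed. Let $\mh_t$ be the quadratic form of the true Lewis weights of $\ma_t$. The \emph{growth} of the sequence is
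\[
\Lambda:=\frac1d\log\frac{\det\mh_T}{\det\mh_0}.
\]
It plays the role that the logarithm of the condition number plays in online row sampling \cite{CMP20,WY23}.

Cohen and Peng \cite[Lemmas 5.5 and 5.6]{CP15} proved that insertions never raise a Lewis weight when $p\le2$. For example, constant-factor leverage scores of a growing simple unweighted graph need only $O(\log d)$ changes per edge. For $p>2$ they observed that a weight can rise, and bounded the rise by $d^{p/2-1}$. Woodruff and Yasuda \cite{WY23} avoid this non-monotonicity by using one-sided weights. We know of no earlier bound on how \emph{often} a weight can rise and fall. Our main result is that this can happen at a constant fraction of all insertions, and that no two-sided approximation can ignore it. We identify a graph with its incidence matrix.

\begin{theorem}[Two-sided weights keep changing]\label{thm:main}
Let $p>2$ and $K\ge1$. There is $M=(pK^p/\theta)^{O(1/\theta)}$ such that for every $d\ge M$ the following growing sequences exist, each with $T\le d$ and $\Lambda\le\log4$.
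\begin{enumerate}
\item[(a)] A sequence of connected simple unweighted graphs, with $d+1$ vertices and at most $2d$ edges, in which one edge changes at least $d/M$ times under every choice of $K$-two-sided weights.
\item[(b)] For every $n\ge4d$, a sequence ending in an $n\times d$ matrix with at most two nonzero entries per row, in which at least $n/2$ rows each change at least $d/M$ times under every choice of $K$-two-sided weights.
\end{enumerate}
\end{theorem}

The theorem holds even if the whole sequence is known in advance, so by reversing time it also applies to deletions. For fixed $p$ and $K$, a data structure that stores two-sided weights explicitly must perform $\Omega(nd)$ writes on an input with $O(n)$ nonzero entries. Up to a constant, this is the cost of rewriting every weight after every insertion. The bound per row is still $d^{1-o(1)}$ for fixed $p$ and $K=d^{o(1)}$. It is $d/\operatorname{polylog}d$ for $3\le p\le\operatorname{polylog}d$ and $K=1+O(1/p)$.

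A variant of the online Lewis weights of \cite{WY23} gives the corresponding upper bounds.

\begin{theorem}[Lazy weights]\label{thm:lazy}
Let $p>2$, $\eps>0$ and $K>1$. On every growing sequence one can maintain, online, a one-sided $\eps$-approximation with at most $p\Lambda/(2\eps)$ changes per row, and $K$-two-sided weights with at most $pd\Lambda/(2\log K)$ changes per row.
\end{theorem}

Thus, for fixed $p>2$, $\eps>0$ and $K>1$, and sequences with $\Lambda\le\log4$, the worst-case number of changes per row is $O(1)$ for one-sided weights and $\Theta(d)$ for two-sided weights. For estimates we also find the exact power of $K$ that a coarse approximation saves.

\begin{theorem}[Coarse estimates]\label{thm:coarse}
Fix $p>2$ and let $K\ge2$. One can maintain $K$-factor estimates online so that a row whose Lewis weight is always at least $\omega$ changes at most $O_p(d\Lambda/K^{4/(p-2)})+\log_2(1/\omega)$ times.

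Conversely, there is a constant $C_p$ such that for $d\ge C_pK^{4/(p-2)}$ some growing sequence of weighted graphs forces $\Omega_p(d/K^{4/(p-2)})$ changes of one edge. This sequence has $\Lambda=O_p(\log K)$, and all its Lewis weights are at least $d^{-p}$.
\end{theorem}

Finally, we return to a single matrix and determine both losses of the step $\iter$.

\begin{theorem}[Optimal post-processing]\label{thm:post}
Let $p>2$, $d\ge2$ and $0<\eps\le1/(p^2d)$.
\begin{enumerate}
\item[(a)] If $w$ is a one-sided $\eps$-approximation, then $\iter(w)$ is a $K$-factor estimate with $\log K\le2p(p-2)d\eps$.
\item[(b)] There are two $(d+4)\times d$ matrices with a common one-sided $\eps$-approximation $w$ and the same scores $\sigma(w)$, for which the following holds. If a vector is $K$-two-sided for both, then $\log K=\Omega((p-2)d\eps)$. If a vector is a $K$-factor estimate for both, then $\log K=\Omega(p(p-2)d\eps)$. The implied constants are absolute.
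\end{enumerate}
\end{theorem}

Part (a) improves both bounds on estimates quoted above. By part (b), in this range of $\eps$ no rule that sees only $w$ and $\sigma(w)$ beats \cite[Theorem 2]{AGS24} or part (a) by more than a constant factor.

Theorems \ref{thm:main}--\ref{thm:coarse} count changes. The upper bounds make no claim about running time, and the lower bounds say nothing about the number of leverage score computations needed for one matrix. We also do not determine the optimal dependence on $K$ or $\Lambda$ for two-sided weights.

\section{Preliminaries}

Inequalities between vectors are entrywise, $\preceq$ is the Loewner order, and $\langle\mx,\me\rangle=\tr(\mx\me)$ for symmetric matrices. We often use $1-\theta=2/p$ and $\theta p/2=p/2-1$. Leverage scores do not depend on the basis of $\R^d$. They sum to $d$, and their sum over any set of rows is at most the rank of that set. If $w$ is $K$-two-sided, then
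\begin{equation}\label{eq:basic}
w_i\le K\qquad\text{and}\qquad K^{-1}w_i^{2/p}\le a_i^\top\mh(w)^{-1}a_i\le Kw_i^{2/p}.
\end{equation}
The true Lewis weights are the case $K=1$.

The matrix of a connected graph on $d+1$ vertices has a row $c_e(\chi_x-\chi_y)$ for each edge $e=xy$, with the column of one vertex deleted. Here $\chi_x$ is the indicator vector of $x$, and $c_e>0$ is the \emph{scale} of $e$. In an unweighted graph all scales are $1$. Weights $w$ give $e$ the conductance $g_e=c_e^2w_e^\theta$. Then $a_e^\top\mh(w)^{-1}a_e=c_e^2R(e)$, where $R$ is effective resistance. We use the series and parallel laws, the triangle inequality for $R$, and the bound $R(xy)\ge1/\sum_{e\ni x}g_e$.

\begin{definition}[Changes]
Let $w^{(t)}$ be the weight vector chosen for $\ma_t$. Row $i$ \emph{changes} at time $t$ if it belongs to $\ma_{t-1}$ and $w_i^{(t)}\ne w_i^{(t-1)}$. The choice is \emph{online} if $w^{(t)}$ depends only on $\ma_0,\dots,\ma_t$.
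\end{definition}

For $s\le t$ let $\Delta(s,t):=\frac p2\log(\det\mh_t/\det\mh_s)$. This quantity is additive over consecutive time intervals, and $\Delta(0,T)=pd\Lambda/2$. We need two lemmas about it. The first starts from a form of the Ball--Barthe inequality. The relative entropy that appears in it is also the potential used in \cite{Pad26}.

\begin{lemma}\label{lem:rise}
We have $\Delta(s,t)\ge0$. If the Lewis weight of a row rises by a factor of at least $m^{p/2-1}$ from time $s$ to time $t$, where $m\ge1$, then $\Delta(s,t)\ge\varphi(m):=m\log m-m+1$.
\end{lemma}

\begin{proof}
Let $v=w_p(\ma_t)$, and let $u$ be $w_p(\ma_s)$ padded with zeros. Choose coordinates with $\mh_s=\mi$. The rows of $\ma_s$ are then $a_i=u_i^{1/p}y_i$, where the $y_i$ are unit vectors and $\sum_iu_iy_iy_i^\top=\mi$. By Jensen's inequality,
\[
(v_i/u_i)^{2/p}=y_i^\top\mh_t^{-1}y_i\ge\exp\big(-y_i^\top(\log\mh_t)y_i\big).
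\]
Take logarithms and sum with weights $u_i$. Since $\|u\|_1=\|v\|_1$, we get
\[
\sum_iv_i\,\varphi(u_i/v_i)=\sum_{i:\,u_i>0}u_i\log(u_i/v_i)\le\tfrac p2\tr\log\mh_t=\Delta(s,t).
\]
As $\varphi\ge0$, this proves the first claim.

For the second, the hypothesis says that $a_i^\top\mh_t^{-1}a_i\ge m^\theta a_i^\top\mh_s^{-1}a_i$ for some $i$. Hence there is $x$ with $x^\top\mh_tx=1$ and $x^\top\mh_sx\ge m^\theta$. The numbers $\mu_j=v_j^\theta(a_j^\top x)^2$ sum to $1$, and $\mu_j\le v_j$ by Cauchy--Schwarz. Put $\bar m=\sum_j\mu_ju_j/v_j$. By concavity,
\[
m^\theta\le x^\top\mh_sx=\sum_j\mu_j(u_j/v_j)^\theta\le\bar m^\theta .
\]
The function $\varphi$ is convex, and it is increasing on $[1,\infty)$. Therefore $\varphi(m)\le\varphi(\bar m)\le\sum_j\mu_j\varphi(u_j/v_j)\le\Delta(s,t)$.
\end{proof}

\begin{lemma}\label{lem:growth}
If every inserted row $a$ has $a^\top\mh_0^{-1}a\le3$, then $\Lambda\le\log(1+3T/d)$.
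\end{lemma}

\begin{proof}
Let $u=w_p(\ma_0)$ and $v=w_p(\ma_T)$, and write $\tr(\mh_0^{-1}\mh_T)=\sum_iv_i^\theta a_i^\top\mh_0^{-1}a_i$. The initial rows contribute $\sum_iv_i^\theta u_i^{1-\theta}\le d$ by H\"older's inequality. Each inserted row contributes at most $3$. Now apply the AM--GM inequality to the eigenvalues of $\mh_0^{-1}\mh_T$.
\end{proof}

\section{Main result}

We prove Theorem \ref{thm:main} by building a \emph{switch}: a two-terminal graph that is turned on by inserting edges, and turned off again by inserting more edges. Each switch can be used only once. We therefore arrange $\Omega(d)$ of them in a binary tree, so that they act one after another on the same pair of vertices.

A \emph{cell} of size $k$ has terminals $x,y$ and inner vertices $z_1,\dots,z_k$. All its edges have the same scale $c$, and its inner vertices have no edges outside the cell. It passes through three stages.
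\begin{itemize}
\item In stage 0 it is the tree with edges $xz_1,\dots,xz_k$ and $z_1y$.
\item In stage 1 it also has the edges $z_2y,\dots,z_ky$.
\item In stage 2 it also has all edges $z_iz_j$.
\end{itemize}
In stage 1 the $2k$ edges share a total leverage of at least $k$. The clique added in stage 2 takes almost all of that leverage away from them, which lowers their conductances.

The key lemma shows that this happens for all two-sided weights, whatever the rest of the graph is. By the conductance of a two-terminal subgraph we mean the effective conductance between its terminals, using only its own edges. The numbers $g_e$ always come from weights on the whole graph.

\begin{lemma}\label{lem:cell}
Let $w$ be $K$-two-sided for a connected graph that contains a cell, and let $B:=2pK^{p+1}$. The conductance of the cell is at least $c^2k/B$ in stage 1, and at most $c^2Bk^{1-\theta}$ in stages 0 and 2.
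\end{lemma}

\begin{proof}
Scaling the whole matrix does not affect $\sigma(w)$, so assume $c=1$. We will use Bernoulli's inequality in the form $(1-1/p)^{p/2}\ge1/2$.

\emph{Stage 0.} The edge $z_1y$ separates the terminals within the cell. Its conductance is at most $K^\theta\le B$.

\emph{Stage 1.} Let $e$ and $f$ be the two edges at an inner vertex. By \eqref{eq:basic},
\[
Kw_e^{2/p}\ge R(e)\ge\frac1{w_e^\theta+w_f^\theta}\ge\frac1{w_e^\theta+K},
\qquad\text{so}\qquad Kw_e+K^2w_e^{2/p}\ge1 .
\]
Either the first term is at least $1/p$, or the second is at least $1-1/p$. In both cases $w_e\ge1/(pK^p)$, and hence $g_e\ge2/B$. The same holds for $f$. Each of the $k$ parallel paths thus has conductance at least $1/B$.

\emph{Stage 2.} Let $b_j$, $w_j$ and $g_j$ be the row, weight and conductance of $xz_j$, with all rows oriented from $x$. Put $S=\sum_jw_j$ and $G=\sum_jg_j$. Let $w_{ij}$ be the weight of $z_iz_j$, with $w_{ii}=0$. The rows of the clique have rank $k-1$, so their total weight is at most $K(k-1)$. We may therefore fix $i$ with $\sum_jw_{ij}\le2K$.

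Write $\|b\|^2=b^\top\mh(w)^{-1}b$ and $\bar b=\sum_jg_jb_j/G$. Since $G\bar b\bar b^\top\preceq\sum_jg_jb_jb_j^\top\preceq\mh(w)$, we have $G\|\bar b\|^2\le1$. A weighted mean minimizes the weighted sum of squared distances, so
\[
\frac SK\le\sum_jg_j\|b_j\|^2=G\|\bar b\|^2+\sum_jg_j\|b_j-\bar b\|^2\le1+\sum_jg_j\|b_j-b_i\|^2 .
\]
For $j\ne i$, the vector $b_j-b_i$ is the row of $z_iz_j$ up to sign. By \eqref{eq:basic} and H\"older's inequality,
\[
\frac SK\le1+K\sum_jw_j^\theta w_{ij}^{1-\theta}\le1+KS^\theta(2K)^{2/p}.
\]
If $S\ge pK$, this gives $(1-1/p)S^{2/p}\le K^2(2K)^{2/p}$, and so $S\le4K^{p+1}$. In either case $S\le B$. The conductance of the cell is at most $G\le k^{1-\theta}S^\theta\le Bk^{1-\theta}$.
\end{proof}

For $L\ge1$, set
\[
k=\big\lceil(2B^2L^2)^{1/\theta}\big\rceil,\qquad \ell=\big\lceil BLk^{1-\theta}\big\rceil .
\]
Then $\ell\le2BLk^{1-\theta}\le k/(BL)$. An \emph{unweighted $L$-switch} consists of $\ell$ cells of size $k$ and scale $1$ in series. It has at most $k^3$ edges. A \emph{weighted $L$-switch} is a single cell of size $k$ with $c^2=1/\ell$. A switch is in a given stage when all its cells are. By Lemma \ref{lem:cell}, under any $K$-two-sided weights an $L$-switch of either kind has conductance
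\begin{equation}\label{eq:switch}
\text{at least $L$ in stage 1},\qquad\text{at most $1/L$ in stages 0 and 2}.
\end{equation}

If we simply put $N$ switches in parallel, controlling their combined leakage would require $L\ge N$, and each switch would have size polynomial in $N$. A tree avoids this cost. Put $L_j=L(j+1)^2$. Let $\mathcal N_0$ be an $L_0$-switch. For $j\ge1$, let $\mathcal N_j$ be an $L_j$-switch, its \emph{top switch}, in series with two parallel copies of $\mathcal N_{j-1}$. The $2^h$ copies of $\mathcal N_0$ in $\mathcal N_h$ are its \emph{leaves}, and a leaf is its own top switch.

Initially all switches are in stage 0, so the graph is connected. To \emph{run} $\mathcal N_j$, insert edges one at a time as follows:
\begin{enumerate}
\item Bring the top switch to stage 1.
\item If $j\ge1$, run the first copy of $\mathcal N_{j-1}$ and then the second.
\item Bring the top switch to stage 2.
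\end{enumerate}
A leaf reaches stage 1 at its \emph{on-time} and stage 2 at its \emph{off-time}. These times delimit $2^h$ disjoint intervals, one for each leaf.

\begin{lemma}\label{lem:tree}
Run $\mathcal N_h$ inside a connected graph whose other edges meet $\mathcal N_h$ only at its two terminals. Under any $K$-two-sided weights, the conductance of $\mathcal N_h$ is at least $L/2$ at every on-time and at most $3/L$ at every off-time.
\end{lemma}

\begin{proof}
At the on-time of a leaf, that leaf and the top switches of all its ancestors are in stage 1. They form a series connection between the terminals. By \eqref{eq:switch}, its resistance is at most $\sum_j1/L_j\le2/L$.

At the off-time, let $C_j$ be the conductance of the copy of $\mathcal N_j$ that contains the leaf. Then $C_0\le1/L_0$. For $j<h$, the sibling of this copy has either not started or already finished its run. Its top switch is thus in stage 0 or 2, and its conductance is at most $1/L_j$. Hence $C_{j+1}\le C_j+1/L_j$, which gives $C_h\le3/L$.
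\end{proof}

The growth of these sequences is easy to bound. At time $0$, the true Lewis weights give $c_e^2R(e)\le1$ for every initial edge, by \eqref{eq:basic}. The ends of an inserted edge are joined by a path of at most three initial edges of the same cell. By the triangle inequality, Lemma \ref{lem:growth} applies:
\begin{equation}\label{eq:growth}
\Lambda\le\log(1+3T/d).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use unweighted switches with $L=8K^3$. The cells of an $L_j$-switch have size
\begin{equation}\label{eq:kj}
k_j\le2(2B^2L^2)^{1/\theta}(j+1)^{4/\theta},
\end{equation}
and $\mathcal N_h$ contains $2^{h-j}$ such switches. At the end of its run, $\mathcal N_h$ therefore has at most $2^hM_0$ edges, where
\[
M_0:=\sum_{j\ge0}2^{-j}k_j^3=(pK^p/\theta)^{O(1/\theta)} .
\]
Here we used $\sum_j2^{-j}(j+1)^a\le(O(a))^a$ with $a=12/\theta$. Let $M=2M_0$, and take the largest $h$ with $2^hM_0\le d$. Then $2^h\ge d/M$ and $T\le d$, and $\mathcal N_h$ has at most $d+1$ vertices. Attach pendant vertices to a terminal until there are exactly $d+1$. The graph so far never has more than $2d-1$ edges.

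Now join the terminals of $\mathcal N_h$ by $r$ parallel \emph{probe edges} of scale $c=r^{-1/p}$, present from the start. For (a) take $r=1$, so that the graph is simple and unweighted. For (b) choose $r\ge n/2$ so that the final graph has $n$ edges. In both cases $\Lambda\le\log4$ by \eqref{eq:growth}.

Let $w$ be $K$-two-sided at some time, and let $R$ be the effective resistance between the terminals in the whole graph. The probe rows have rank one, so their total weight is at most $K$. By H\"older's inequality, their total conductance is
\[
\sum_er^{-2/p}w_e^\theta\le\Big(\sum_ew_e\Big)^\theta\le K.
\]
Lemma \ref{lem:tree} now gives $R\le2/L=1/(4K^3)$ at on-times, and $R\ge1/(K+3/L)\ge1/(2K)$ at off-times. By \eqref{eq:basic}, every probe edge $e$ satisfies
\[
w_e^{2/p}\le\frac{c^2}{4K^2}\quad\text{at on-times},\qquad w_e^{2/p}\ge\frac{c^2}{2K^2}\quad\text{at off-times}.
\]
So every probe edge changes in each of the $2^h\ge d/M$ intervals.
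\end{proof}

\section{Obtaining matching bounds}

Both bounds in Theorem \ref{thm:lazy} come from Algorithm \ref{alg:lazy}, run with different thresholds. Between two refreshes it assigns weights only to new rows, as in \cite{WY23}. We control those weights by the determinant argument of \cite{CMP20,WY23}.

\begin{algorithm}[ht]
\caption{Lazy Lewis weights with threshold $\eta>0$}\label{alg:lazy}
Set $s=0$ and $w=w_p(\ma_0)$\;
\For{$t=1,\dots,T$, with new row $a$}{
\eIf{$\Delta(s,t)>\eta$}{
Refresh: set $s=t$ and $w=w_p(\ma_t)$\;
}{
Append to $w$ the unique $x\in(0,1)$ with $x^{2/p}=(1-x)\,a^\top\mh(w)^{-1}a$, where $\mh(w)$ is formed from the earlier rows\;
}}
\end{algorithm}

\begin{lemma}\label{lem:lazy}
Algorithm \ref{alg:lazy} maintains $e^{-\eta}w\le\sigma(w)\le w$ and $\|w\|_1\le d+\eta$.
\end{lemma}

\begin{proof}
Consider time $t$, and let $s$ be the time of the last refresh, or $0$ if there was none. Put $D=\log(\det\mh(w)/\det\mh_s)$.

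A row appended with weight $x$ has $x^\theta a^\top\mh^{-1}a=x/(1-x)$, where $\mh$ is the form just before its arrival. Its leverage score on arrival is therefore $x$, and it multiplies the determinant by $1/(1-x)\ge e^x$. It follows that $\|w\|_1\le d+D$.

Every row had $\sigma_i=w_i$ at some time in $[s,t]$. The form $\mh'$ at that time satisfies $\mh_s\preceq\mh'\preceq\mh(w)$. Comparing determinants gives $\mh(w)\preceq e^D\mh'$. Hence $e^{-D}w\le\sigma(w)\le w$.

It remains to show that $D\le\eta$. Let $v=w_p(\ma_t)$. The inequality $\log z\le z-1$ and the weighted AM--GM inequality give
\[
D-\tfrac2p\Delta(s,t)=\log\frac{\det\mh(w)}{\det\mh_t}\le\tr\big(\mh_t^{-1}\mh(w)\big)-d=\sum_iw_i^\theta v_i^{1-\theta}-d\le\theta D .
\]
Thus $D\le\Delta(s,t)\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lazy}]
Rows change only at refreshes. Since $\Delta$ is additive and nonnegative, there are at most $\Delta(0,T)/\eta=pd\Lambda/(2\eta)$ refreshes. Apply Lemma \ref{lem:lazy} with $\eta=\eps d$ and with $\eta=\log K$.
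\end{proof}

For coarse estimates, Lemma \ref{lem:rise} and the weighted switch give the same exponent.

\begin{proof}[Proof of Theorem \ref{thm:coarse}]
\emph{Upper bound.} Treat each row separately. When it arrives or is reset, give it the weight $Ku/2$, where $u$ is its current Lewis weight. This remains a $K$-factor estimate while the Lewis weight stays in $[u/2,K^2u/2]$. Reset the row when its Lewis weight leaves that interval.

Let $\rho_1,\rho_2,\dots$ be the factors by which $u$ increases at the upward resets. Each exceeds $K^2/2\ge2$. They correspond to disjoint time intervals, so Lemma \ref{lem:rise} gives
\[
\frac{pd\Lambda}2\ge\sum_j\varphi\big(\rho_j^{2/(p-2)}\big)\ge\Omega_p\big(K^{4/(p-2)}\big)\sum_j\log_2\rho_j .
\]
Here we used that $\varphi(m)=\Omega_p(m\log m)$ for $m\ge2^{2/(p-2)}$. The last sum bounds the number of upward resets. A downward reset at least halves $u$, and $u$ always lies in $[\omega,1]$. So there are at most $\sum_j\log_2\rho_j+\log_2(1/\omega)$ downward resets.

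\emph{Lower bound.} We apply Lemma \ref{lem:tree} to the true Lewis weights, so that $B=2p$. Use weighted switches with $L=4K^{2/p}$, and one probe edge with $c^2=1/L$. Write $\kappa=K^{4/(p-2)}$. By \eqref{eq:kj}, $\mathcal N_h$ has at most $C_p2^h\kappa$ vertices and $O_p(2^h\kappa^2)$ edges. Take the largest $h$ with $C_p2^h\kappa\le d$, and add pendant edges of scale $1$ as before. Then $2^h=\Omega_p(d/\kappa)$ and $T=O_p(d\kappa)$. By \eqref{eq:growth}, $\Lambda=O_p(\log K)$.

The graph is simple, and all its squared scales lie in $[1/d,1]$. So every edge has $R(e)\ge1/d$, and its Lewis weight $(c_e^2R(e))^{p/2}$ is at least $d^{-p}$.

The probe has conductance at most $1/L$. The resistance between the terminals is thus at most $2/L$ at on-times and at least $L/4$ at off-times. In each of the $2^h$ intervals, the Lewis weight of the probe rises by a factor of at least $(L^2/8)^{p/2}>K^2$. No single number is a $K$-factor estimate at both ends of such an interval.
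\end{proof}

\section{Optimality of the fixed point step}

As in \cite[Lemmas 4 and 5]{AGS24}, we bound the change in the quadratic form by a trace. We then use the trace bound directly to compare with the true Lewis weights, without passing through \eqref{eq:two}.

\begin{lemma}\label{lem:form}
Suppose that $\sigma(w)\le w$, $\|w\|_1\le d+\eta$ and $\beta:=(p/2-1)\eta<1$. Then $\iter(w)$ is a $(1-\beta)^{-p/2}$-factor estimate.
\end{lemma}

\begin{proof}
Choose coordinates with $\mh(w)=\mi$, and let $v=\iter(w)$. Then $v_i=\|a_i\|_2^p$ and $\sigma_i(w)=w_i^\theta v_i^{1-\theta}$. So $v\le w$, and $\me:=\mi-\mh(v)\succeq0$. From $\sigma_i(w)\le\theta w_i+(1-\theta)v_i$ we obtain
\[
\tr\me=\sum_i\big(\sigma_i(w)-v_i\big)\le\frac\theta{1-\theta}\sum_i\big(w_i-\sigma_i(w)\big)\le\beta .
\]
Let $u=w_p(\ma)$, and let $\mx=\mh(u)^{-1}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Since positive powers are increasing,
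\[
0\le\sum_i(v_i^\theta-u_i^\theta)(v_i^{1-\theta}-u_i^{1-\theta})=\big\langle\mh(v)-\mh(u),\,\mi-\mx\big\rangle=\big\langle\mi-\mx^{-1}-\me,\,\mi-\mx\big\rangle .
\]
Rearranging gives
\[
\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}\le\langle\me,\mx-\mi\rangle\le\beta\max\{\lambda_1-1,0\}.
\]
The term $j=1$ shows that $\lambda_1\le1/(1-\beta)$. The right side is then at most $\beta^2/(1-\beta)$. This is the value at $1-\beta$ of the function $(\lambda-1)^2/\lambda$, which decreases on $(0,1]$. Hence $\lambda_d\ge1-\beta$. The lemma follows because $u_i/v_i=(a_i^\top\mx a_i/\|a_i\|_2^2)^{p/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
(a) Apply Lemma \ref{lem:form} to $(1+\eps)w$ with $\eta=3d\eps$, so that $\beta=\frac32(p-2)d\eps\le\frac12$. Since $\iter(w)=(1+\eps)^{p/2-1}\iter((1+\eps)w)$, we obtain
\[
\log K\le(p/2-1)\eps+p\beta\le2p(p-2)d\eps .
\]

(b) Put $\eta=d\eps\le1/p^2$, $\tau=1/(2p)$ and $\rho=(1+2p\eta)^{-\theta}$. Let $\ma$ have the rows
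\[
a_1=\rho^{1/2}\tau^{1/p}e_1,\qquad a_2=\tau^{1/p}e_1,\qquad a_3=a_4=\tau^{1/p}e_2,\qquad a_{5},a_6=(1-2\tau)^{1/p}\,\frac{e_1\pm e_2}{\sqrt2},
\]
followed by the unit vectors $e_3,\dots,e_d$. Obtain $\ma'$ by exchanging rows 2 and 3. Let
\[
w=(\tau+\eta,\ \tau,\ \tau,\ \tau,\ 1-2\tau,\ 1-2\tau,\ 1,\dots,1).
\]
For both matrices $\mh(w)=\mi$, and $\sigma(w)$ is $w$ with its first entry replaced by $\tau$. So $w$ is a one-sided $\eps$-approximation for both.

For a vector $v>0$ write $g_i=\|a_i\|_2^2v_i^\theta$ and $b=(g_5+g_6)/2$. The ratio $[\mh(v)^{-1}]_{11}/[\mh(v)^{-1}]_{22}$ equals
\[
r=\frac{b+g_3+g_4}{b+g_1+g_2}\quad\text{for }\ma,\qquad r'=\frac{b+g_2+g_4}{b+g_1+g_3}\quad\text{for }\ma'.
\]
We first claim that if $v$ is $K$-two-sided for $\ma$ and $K^p\le e^{1/4}$, then
\begin{equation}\label{eq:y}
y:=\frac{g_4}{b+g_3+g_4}>\frac\tau3=\frac1{6p}.
\end{equation}
By \eqref{eq:basic}, $b\le K$ and $g_3\le K^pg_4\le2g_4$. Also $\sigma_4(v)\ge g_4/[\mh(v)]_{22}=y$, so $v_4\ge y/K$ and $g_4\ge\tau^{2/p}y^\theta/K$. Suppose that $y\le\tau/3$. Then $b+g_3+g_4\le K/(1-\tau)$, and so $y\ge\tau^{2/p}y^\theta(1-\tau)/K^2$. This gives $y\ge\tau(1-\tau)^{p/2}K^{-p}\ge\frac34e^{-1/4}\tau>\tau/3$, a contradiction.

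\emph{Two-sided weights.} Let $v$ be $K$-two-sided for both matrices. If $K^8>1+2p\eta$, then $\log K\ge p\eta/8$ and we are done. So assume $K^8\le1+2p\eta$, which implies $K^p\le e^{1/4}$. Applying \eqref{eq:basic} to rows 2 and 3 gives $r\le K^2(v_2/v_3)^{2/p}$ and $r'\le K^2(v_3/v_2)^{2/p}$. Thus $rr'\le K^4$. Applying it to rows 1 and 4 gives $(v_1/v_4)^{2/p}\le\rho K^2\min\{r,r'\}\le\rho K^4$. Hence
\[
\frac{g_1}{g_4}\le\rho(\rho K^4)^{p/2-1}=\Big(\frac{K^4}{1+2p\eta}\Big)^{p/2-1}\le(1+2p\eta)^{-(p-2)/4}\le1-\frac{p(p-2)\eta}8 .
\]
The last step uses $\log(1+x)\ge x/2$ and $e^{-x}\le1-x/2$ on $[0,1]$. Together with \eqref{eq:y}, this yields
\[
K^4\ge rr'=\frac{b+g_3+g_4}{b+g_3+g_1}\cdot\frac{b+g_2+g_4}{b+g_2+g_1}\ge1+y\Big(1-\frac{g_1}{g_4}\Big)\ge1+\frac{(p-2)\eta}{48}.
\]

\emph{Estimates.} Now let $v=w_p(\ma)$ and $z=v_2/v_3=r^{p/2}$. Put $\lambda=\rho^{p/2}$. The same elementary bounds give $\lambda\le1-p(p-2)\eta/4$. We have $g_3=g_4$, $rg_2=zg_4$ and $rg_1=\lambda zg_4$. The definition of $r$ therefore becomes
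\[
1-\lambda=(r-1)\frac b{g_4}+(z-1)(1+\lambda).
\]
In particular $r>1$. By concavity $r-1\le\frac2p(z-1)$, and by \eqref{eq:y} we have $b/g_4\le6p$. So $1-\lambda\le14(z-1)$. Row 2 has Lewis weight $v_2$ in $\ma$ and $v_3$ in $\ma'$. A common $K$-factor estimate must therefore have
\[
K^2\ge z\ge1+\frac{p(p-2)\eta}{56}.\qedhere
\]
\end{proof}

\end{document}
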